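# A sharp block-size threshold for worst-case acceleration by long steps in the method of projections onto convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for finding a common point of $n$ closed convex sets in $\mathbb R^m$. Each step is a non-negative combination of the vectors leading from the current point to its projections onto at most $r$ of the sets. The weights are unbounded, so Fejér monotonicity may be interrupted at will. We determine, for fixed $m$ and $n$, when this freedom improves the worst-case order of convergence. If the sets are linearly regular with constant $\kappa$, pure projections halve the distance to the intersection in $O(\kappa^2)$ steps. For $r\leqslant\min\{m,n\}-2$ we construct polyhedral cones and starting points for which every choice of sets and weights needs order $\kappa^2$ steps. In the same range, without regularity, all choices can be arbitrarily slow on one and the same problem. For $r\geqslant\min\{m,n\}-1$, a schedule depending only on $m,n,\kappa$ needs $O(\kappa^{1.573})$ steps. For sequential methods the barrier appears with three sets in $\mathbb R^3$, whereas in the plane twelve suitably chosen steps always halve the distance.

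*Keywords:* projections onto convex sets, block-iterative methods, over-relaxation, slow convergence, Helly's theorem

*MSC 2020:* 47J25, 65K05, 90C25, 52A35

## 1. Introduction

Let $C_1,\dots,C_n$ be closed convex sets in $\mathbb R^m$, with metric projections $P_1,\dots,P_n$ and non-empty intersection $C^*$. Projection methods look for a point of $C^*$ by steps of the form

$$x'=x+\sum_{i\in I}\lambda_i(P_ix-x),\qquad |I|\leqslant r,\quad \lambda_i\geqslant0. \tag{1}$$

We call $\{x_k\}_{k\geqslant0}$ an *$r$-block sequence* if every $x_{k+1}$ arises from $x_k$ by such a step. The block $I$ and the weights may change freely with $k$. The case $r=1$ gives the sequential methods, $r=n$ the parallel methods, and the intermediate cases the block-iterative methods, with or without extrapolation; see [1], [5], [8], [14].

The family is *$\kappa$-regular* if

$$d(x,C^*)\leqslant\kappa\max_i d(x,C_i)\qquad\text{for all }x\in\mathbb R^m.$$

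A large $\kappa$ allows narrow corridors between the sets. Projection onto the farthest set multiplies $d(x,C^*)^2$ by at most $1-\kappa^{-2}$ (see [5]). Hence $\lceil\kappa^2\log4\rceil$ pure projections halve the distance to $C^*$.

Crombez [9] attributed the slow passage through a corridor to the Fejér monotonicity of the usual methods. He proposed a sequential algorithm that interrupts monotonicity by occasional long steps, and proved its convergence. In his experiments it was up to about ten times faster than pure projections, and less sensitive to the starting point. He pointed out that a theory was missing both for the rate and for the influence of the starting point.

Later work on gradient methods supports his idea. Long steps improve the rate of gradient descent (Grimmer [12], Altschuler and Parrilo [2]) and of projected gradient descent (Bok and Altschuler [7]). For two subspaces, over-relaxation reduces the order $\kappa^2$ to $\kappa$; see Fält and Giselsson [11].

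The known lower bounds do not tell how far this extends to (1). Those of Ma and Chen [16] and Jeong and Hong [15] concern gradient descent with a schedule fixed in advance, and adaptive steps do better [10]. The classical bounds for non-smooth problems [17, Section 3.2] let the dimension and the number of constraints grow with the number of steps. For fixed $n$, no lower bound of order $\kappa^2$ can come from lack of information: Nesterov's method [17], applied to $\sum_i d(\cdot,C_i)^2$, halves the distance with $O(\kappa)$ projections. That method uses earlier iterates to form its directions, so it is not of the form (1).

In this paper we find the exact block size at which steps (1) become able to improve the order $\kappa^2$.

**Theorem.** *Let $m,n\geqslant2$, $1\leqslant r\leqslant n$ and $q=\min\{m,n\}$.*

(i) *Let $r\leqslant q-2$ and $\kappa\geqslant q$, and put*
$$A=\frac{q(q-1)\min\{r+1,\;q-r-1\}}{(q-r-1)^2}.$$
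*There is a $\kappa$-regular family of $n$ non-zero polyhedral cones in $\mathbb R^m$, with $C^*=\{0\}$, such that every $r$-block sequence starting in $C_1$ satisfies*
$$\|x_k\|\geqslant(1-A\kappa^{-2})^{k+1}\|x_0\|\qquad(k\geqslant0).$$
*For an arbitrary starting point $x_0$, either $P_jx_0=0$ for some $j$, or there is $a(x_0)>0$ such that every $r$-block sequence from $x_0$ satisfies $\|x_k\|\geqslant a(x_0)(1-A\kappa^{-2})^k$.*

(ii) *Let $r\leqslant q-2$, and let $\varepsilon_k>0$ tend to zero. There are $n$ closed convex sets in $\mathbb R^m$ with $C^*=\{0\}$, and a point $x_0$, such that every $r$-block sequence from $x_0$ satisfies $\|x_k\|\geqslant\varepsilon_k$ for all $k$.*

(iii) *Let $r\geqslant q-1$ and $\kappa\geqslant2$. There is a periodic schedule of blocks and weights, depending only on $m,n,\kappa$, with the following property. For every $\kappa$-regular family and every $x_0$, the resulting $r$-block sequence converges to a point of $C^*$, and $d(x_{lN},C^*)\leqslant2^{-l}d(x_0,C^*)$ for all $l\geqslant0$, where*
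$$N=O(\kappa^{\omega}\log\kappa),\qquad \omega=\frac{2\log2}{\log(1+\sqrt2)}=1.5728\ldots$$
*The implied constant depends only on $m$ and $n$.*

Let $T(m,n,r;\kappa)$ be the least number of steps in which some $r$-block sequence halves the distance to $C^*$, in the worst case over $\kappa$-regular families and starting points. By the Theorem and Bernoulli's inequality, for $\kappa\geqslant q$,

$$\begin{aligned}&\frac{\kappa^2}{2A}-1\leqslant T\leqslant\lceil\kappa^2\log4\rceil&&\text{if } r\leqslant q-2,\\ &T=O(\kappa^{1.573})&&\text{if } r\geqslant q-1.\end{aligned}\tag{2}$$

Below the threshold, even complete knowledge of the problem gains only a constant factor. At and above it, a schedule fixed in advance gains a power of $\kappa$. We have $A\leqslant4(r+1)$ when $q\geqslant2(r+1)$, and $A=6$ for sequential methods with $q=3$.

Parts (i) and (ii) are the main contribution. Arbitrarily slow convergence is known for particular algorithms, such as alternating projections in Hilbert space [6]; in (ii), one finite-dimensional problem defeats all the methods (1) at once. A different gap between two and three sets, for inconsistent problems, was found in [4]. For $r\geqslant n-1$, part (iii) is essentially a consequence of [7]. The remaining case $m-1\leqslant r<n-1$ needs Helly's theorem and a new displacement estimate, Lemma 2.3.

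Section 2 contains the constructions and Section 3 proves the Theorem. In Section 4 we consider sequential methods in space and in the plane, and incremental gradient methods.

## 2. Construction of the barrier and of the algorithm

**2.1.** We recall some standard facts. If $P$ is the projection onto a closed convex set $C$, and $z\in C$, then

$$\langle x-Px,z-Px\rangle\leqslant0, \tag{3}$$

$$\|Px-z\|^2\leqslant\|x-z\|^2-\|x-Px\|^2. \tag{4}$$

The function $\frac12d(\cdot,C)^2$ is convex, with 1-Lipschitz gradient $x-Px$. Every convex $f$ with 1-Lipschitz gradient satisfies [17, Theorem 2.1.5]

$$f(x)\geqslant f(w)+\langle\nabla f(w),x-w\rangle+\tfrac12\|\nabla f(x)-\nabla f(w)\|^2. \tag{5}$$

Helly's theorem says that a finite family of convex sets in $\mathbb R^m$ with empty intersection has a subfamily of at most $m+1$ sets with empty intersection.

**2.2.** In this subsection $r\leqslant q-2$. For (i) and (ii) it suffices to construct $q$ sets in a Euclidean space $H$ of dimension $q$. If $n>q$, we repeat one of the sets; the weights on its copies add up. If $m>q$, we regard $H$ as a subspace of $\mathbb R^m$. Orthogonal projection onto $H$ then maps $r$-block sequences to $r$-block sequences without increasing norms, and $\kappa$-regularity is preserved by Pythagoras' theorem.

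We take

$$H=\Big\{x=(\xi,y):\ \xi\in\mathbb R,\ y\in\mathbb R^q,\ \textstyle\sum_iy_i=0\Big\},$$

and call $\xi=\xi(x)$ the height of $x$. Put $s=r+1$, so that $2\leqslant s\leqslant q-1$. The letters $J,K$ always denote $s$-element subsets of $\{1,\dots,q\}$. Let $\mathbf 1_J$ be the indicator vector of $J$ and $\mathbf 1$ the vector of ones, and put

$$\beta^2=\frac{s(q-s)}q,\qquad b_J=\frac1\beta\Big(\mathbf 1_J-\frac sq\mathbf 1\Big),\qquad u_J^\theta=(1,\theta b_J)\quad(\theta\geqslant0).$$

The $b_J$ are unit vectors. With $\nu=\min\{s,q-s\}$ and $\sigma=\sqrt{(q-s)/(qs)}$ we have

$$\langle b_J,b_K\rangle=1-\frac{|J\setminus K|}{\beta^2}\geqslant1-\frac\nu{\beta^2},\qquad (b_J)_i=\sigma\quad(i\in J). \tag{6}$$

We measure progress by the function

$$\Psi_\theta(x)=\min_j\max_{J\ni j}\langle x,u_J^\theta\rangle=\xi+\theta\psi(y),\qquad \psi(y)=\min_j\max_{J\ni j}\langle y,b_J\rangle. \tag{7}$$

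It is affine in $\theta$, and $\Psi_\theta(x)\leqslant\sqrt{1+\theta^2}\,\|x\|$. The following lemma controls it along steps of any length.

**Lemma 2.1.** *Let $C_1,\dots,C_q$ be non-empty closed convex sets in $H$, let $x'$ arise from $x$ by* (1), *and put $\Lambda=\sum_{i\in I}\lambda_i$. Suppose that $\langle P_ix,u_K^\theta\rangle\geqslant t$ for all $i$ and all $K$.*

(a) *If $\Lambda\leqslant1$, then $\Psi_\theta(x')\geqslant\min\{\Psi_\theta(x),t\}$.*

(b) *If $\Lambda\geqslant1$, and $\langle x-P_ix,u_J^\theta\rangle\leqslant0$ whenever $i\in J$, then $\Psi_\theta(x')\geqslant t$.*

*Proof.* Fix $j$. In case (a), choose $J\ni j$ with $\langle x,u_J^\theta\rangle\geqslant\Psi_\theta(x)$. Since $x'=(1-\Lambda)x+\sum_{i\in I}\lambda_iP_ix$ is a convex combination, $\langle x',u_J^\theta\rangle\geqslant\min\{\Psi_\theta(x),t\}$.

In case (b), choose $J\supseteq I\cup\{j\}$, which is possible because $|I|+1\leqslant s$. From

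$$x'=\sum_{i\in I}\frac{\lambda_i}\Lambda\big[P_ix-(\Lambda-1)(x-P_ix)\big]$$

we obtain $\langle x',u_J^\theta\rangle\geqslant t$. □

**2.3.** We now prepare the algorithm for (iii). Let $B\subseteq\mathbb R^m$ be a non-empty closed convex set with projection $P_B$. Let $f$ be convex with 1-Lipschitz gradient, and put $\rho=1+\sqrt2$.

**Procedure LS (long steps).** For $h>0$ let $S_hx=P_B(x-h\nabla f(x))$, and define

$$U_0=S_1,\qquad U_{j+1}=U_j\,S_{\rho^{j-1}}\,U_j\qquad(j\geqslant0).$$

Thus $U_j$ is composed of $2^{j+1}-1$ maps $S_h$, the last of which is $S_1$. If $w=U_jx$ and this last map sends $x^-$ to $w$, we call

$$G=\nabla f(w)+x^--\nabla f(x^-)-w$$

the *final gradient* of the run. By (3),

$$\langle G-\nabla f(w),z-w\rangle\leqslant0\qquad(z\in B). \tag{8}$$

This is a variant of the silver schedule of [2], whose rate for projected steps is due to [7]. We need the following form of the estimate and give a direct proof. It follows the gluing technique of [2], [13], [18]; compare also [10, Lemma A.1].

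**Lemma 2.2.** *Let $x,z\in B$ and $t=\rho^j$, and let $w=U_jx$ have final gradient $G$. Then*

$$\|w-z\|^2+2t\big(f(w)-f(z)\big)+t^2\|G\|^2\leqslant\|x-z\|^2. \tag{9}$$

*Proof.* If $y'=S_hy$ and $z\in B$, then (3) gives

$$\|y'-z\|^2\leqslant\|y-z\|^2-\|y-y'\|^2-2h\langle\nabla f(y),y'-z\rangle .$$

By convexity of $f$, it follows that

$$\|y'-z\|^2+2h\big(f(y)-f(z)\big)\leqslant\|y-z\|^2-\|y-y'\|^2+2h\langle\nabla f(y),y-y'\rangle. \tag{10}$$

For $j=0$, take $h=1$, $y=x$, $y'=w$ in (10), and insert (5). Since $G=x-w-(\nabla f(x)-\nabla f(w))$, the result is (9).

Assume (9) for $j$, and put $t=\rho^j$, $h=t/\rho$. Let $y=U_jx$ have final gradient $G$, let $y'=S_hy$, and let $w=U_jy'=U_{j+1}x$ have final gradient $G'$. By (8), $\langle\nabla f(y),y-y'\rangle\leqslant\langle G,y-y'\rangle$. Hence the right side of (10) is at most $\|y-z\|^2+h^2\|G\|^2$. Adding (9) for the run from $y'$ to $w$, we get, for all $z\in B$,

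$$\|w-z\|^2+2t\big(f(w)-f(z)\big)+2h\big(f(y)-f(z)\big)+t^2\|G'\|^2\leqslant\|y-z\|^2+h^2\|G\|^2. \tag{11}$$

The average of the cases $z=y$ and $z=w$ is

$$t^2\|G'\|^2\leqslant h^2\|G\|^2+(t-h)\big(f(y)-f(w)\big). \tag{12}$$

Now add (9) for the run from $x$ to $y$, inequality (11), and $2\rho$ times (12). The terms in $\|G\|^2$ cancel because $1+2\rho=\rho^2$. The terms in $f(y)$ cancel because $\rho(t-h)=t+h$. As $2t+h=\rho t$, what remains is (9) for $j+1$. □

To combine runs on different subfamilies, we must know that a run which moves the point far also brings it closer to every solution.

**Lemma 2.3.** *Suppose that $f\geqslant0$ on $\mathbb R^m$, and that $v\in B$ satisfies $f(v)=0$. Let $V=U_pP_B$ with $p\geqslant1$. Then, for all $x\in\mathbb R^m$,*

$$2\rho^pf(Vx)\leqslant\|x-v\|^2, \tag{13}$$

$$\|x-Vx\|^2\leqslant3(p+2)\big(\|x-v\|^2-\|Vx-v\|^2\big). \tag{14}$$

*Proof.* Inequality (13) follows from (4) and (9). Put $\bar x=P_Bx$, and let $y_j=U_j\bar x$ have final gradient $G_j$. Write

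$$\gamma_j=\rho^{2j-2}\|G_j\|^2,\qquad D_j=\|\bar x-v\|^2-\|y_j-v\|^2,\qquad F=\sum_{j=0}^{p-1}\rho^jf(y_j).$$

Apply (11) with $y=y_j$ and $w=y_{j+1}$, first for $z=v$ and then for $z=y_j$. This gives

$$D_{j+1}-D_j\geqslant2\rho^{j-1}f(y_j)+\gamma_{j+1}-\gamma_j,$$

$$\|y_{j+1}-y_j\|^2\leqslant2\rho^jf(y_j)+\gamma_j-\gamma_{j+1}.$$

By (9), $0\leqslant\gamma_0\leqslant\rho^{-2}D_0$. Summing over $j<p$ and using $1-\rho^{-2}=2/\rho$, we obtain

$$D_p\geqslant\frac2\rho(D_0+F),\qquad \sum_{j<p}\|y_{j+1}-y_j\|^2\leqslant2F+\rho^{-2}D_0.$$

Next, $\nabla f(v)=0$. Adding (5) for the pairs $(\bar x,v)$ and $(v,\bar x)$ gives $\langle\nabla f(\bar x),\bar x-v\rangle\geqslant\|\nabla f(\bar x)\|^2$. With $a=\bar x-\nabla f(\bar x)$, this and (4) yield

$$D_0\geqslant\|\bar x-a\|^2+\|a-y_0\|^2\geqslant\tfrac12\|\bar x-y_0\|^2.$$

Consequently

$$\|\bar x-y_0\|^2+\sum_{j<p}\|y_{j+1}-y_j\|^2\leqslant(2+\rho^{-2})(D_0+F)\leqslant3D_p.$$

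Add $\|x-\bar x\|^2\leqslant\|x-v\|^2-\|\bar x-v\|^2$. The Cauchy–Schwarz inequality, applied to the $p+2$ displacements from $x$ to $y_p=Vx$, then gives (14). □

**Algorithm.** Let $r\geqslant q-1$, and let $p$ be the least integer with $\rho^p\geqslant4q\kappa^2$. For each $q$-element subset $Q$ of $\{1,\dots,n\}$, let $V_Q$ be the map $U_pP_B$ formed with

$$B=C_{\max Q},\qquad f=\frac1{2(q-1)}\sum_{i\in Q\setminus\{\max Q\}}d(\cdot,C_i)^2.$$

A *sweep* applies the $M=\binom nq$ maps $V_Q$ once each, in a fixed order. Starting from $x_0$, repeat the sweep.

Here $x\mapsto x-h\nabla f(x)$ is a step (1) with $q-1\leqslant r$ sets and weights $h/(q-1)$, and $P_B$ is a step with one set. The Algorithm therefore generates an $r$-block sequence, with $M(2^{p+2}-1)$ steps per sweep.

## 3. Proof of the Theorem

**Proof of (i).** We use the notation of 2.2. Put

$$\alpha=\frac{s(q-1)}{q-s}\geqslant1,\qquad \theta^2=\frac{\alpha}{\kappa^2-1},\qquad u_J=u_J^\theta,\qquad \Psi=\Psi_\theta,$$

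and let $C_i$ be the convex cone generated by $\{u_J: J\ni i\}$. Any $r+1$ of these cones have a ray in common.

We first prove regularity. By (6), $C_i$ lies in the kernel $L_i$ of the linear form $\ell_i(x)=y_i-\sigma\theta\xi$. We have

$$\sigma^2\theta^2=\frac{q-1}{q(\kappa^2-1)}\leqslant\frac1q,$$

and the squared norm of $\ell_i$ on $H$ is $\frac{q-1}q+\sigma^2\theta^2=\kappa^2\sigma^2\theta^2$. Since $\sum_iy_i=0$,

$$\sum_i\ell_i(x)^2=\|y\|^2+q\sigma^2\theta^2\xi^2\geqslant q\sigma^2\theta^2\|x\|^2.$$

Therefore

$$\frac1q\sum_id(x,C_i)^2\geqslant\frac1q\sum_id(x,L_i)^2\geqslant\kappa^{-2}\|x\|^2. \tag{15}$$

Thus $C^*=\{0\}$ and the family is $\kappa$-regular.

Put $c=1-A\kappa^{-2}$. This number is positive, because $A\leqslant q(q-1)$. We have $A=\nu\alpha/\beta^2$ and $\theta^2/(1+\theta^2)\leqslant\alpha/\kappa^2$. Hence (6) gives

$$c(1+\theta^2)\leqslant\langle u_J,u_K\rangle\leqslant1+\theta^2\qquad\text{for all }J,K. \tag{16}$$

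Suppose that $\Psi(x)>0$, and fix $i$. For $J\ni i$ we have $P_ix+u_J\in C_i$, so $\langle x-P_ix,u_J\rangle\leqslant0$ by (3). Write $P_ix=\sum_{J\ni i}\mu_Ju_J$ with $\mu_J\geqslant0$, and put $\mu=\sum\mu_J$. Then

$$\Psi(x)\leqslant\max_{J\ni i}\langle x,u_J\rangle\leqslant\max_{J\ni i}\langle P_ix,u_J\rangle\leqslant(1+\theta^2)\mu.$$

By (16), $\langle P_ix,u_K\rangle\geqslant c\Psi(x)$ for every $K$. Lemma 2.1 now gives $\Psi(x')\geqslant c\Psi(x)$ for every step (1). So, if $\Psi(x_0)>0$, every $r$-block sequence satisfies

$$\|x_k\|\geqslant\frac{\Psi(x_k)}{\sqrt{1+\theta^2}}\geqslant c^k\,\frac{\Psi(x_0)}{\sqrt{1+\theta^2}}. \tag{17}$$

If $\Psi(x_0)\leqslant0$, there is a $j$ with $\langle x_0,u_J\rangle\leqslant0$ for all $J\ni j$, and then $P_jx_0=0$.

Finally, let $x_0=\sum\mu_Ju_J\in C_1$ with $\mu_J\geqslant0$. By (16),

$$\Psi(x_0)\geqslant c(1+\theta^2)\sum\mu_J\geqslant c\sqrt{1+\theta^2}\,\|x_0\|.$$

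Together with (17), this gives $\|x_k\|\geqslant c^{k+1}\|x_0\|$. □

**Proof of (ii).** We replace the cones by sets whose corridor narrows towards the origin. By scaling we may assume $\varepsilon_k\leqslant\frac14$ for all $k$. Put $t_l=4^{-l}$, and choose integers $0=k_0<k_1<\cdots$ such that $\varepsilon_k\leqslant t_l/4$ for $k\geqslant k_l$. Put

$$\eta=\frac15,\qquad \theta_l=\frac1{10k_{l+1}}\leqslant\frac\eta2.$$

Let $\varphi$ be a convex $C^1$ function on $\mathbb R$ with $\varphi=0$ on $(-\infty,0]$, $\varphi'\leqslant\eta$, and $\varphi'(12t_l)=\theta_l$ for all $l$. To obtain one, interpolate these values of $\varphi'$ linearly and continue $\varphi'$ as a constant beyond $12$. Then $\varphi>0$ on $(0,\infty)$. Define

$$C_i=\Big\{\Big(\xi,\sum_{J\ni i}\mu_Jb_J\Big):\ \mu_J\geqslant0,\ \ \varphi(\xi)\leqslant\sum_{J\ni i}\mu_J\leqslant\xi\Big\}.$$

These sets are closed and convex and contain $0$. On $C_i$ we have $y_i\geqslant\sigma\varphi(\xi)$ and $\|y\|\leqslant\xi$. The first inequality and $\sum_iy_i=0$ force $\xi=0$ on $C^*$, so $C^*=\{0\}$. The second gives

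$$(1-\theta)\xi(z)\leqslant\langle z,u_K^\theta\rangle\leqslant(1+\theta)\xi(z)\qquad(z\in C_i,\ \theta\geqslant0,\ \text{all }K). \tag{18}$$

Call $\theta\in[0,1]$ *admissible* for $(x,i)$ if $\theta\geqslant\varphi'\big(\min\{\xi(x),\xi(P_ix)\}\big)$. In particular, $\eta$ and $1$ are always admissible. For admissible $\theta$ we claim that

$$\langle x-P_ix,u_J^\theta\rangle\leqslant0\quad(J\ni i),\qquad\text{and hence}\qquad \Psi_\theta(x)\leqslant(1+\theta)\xi(P_ix). \tag{19}$$

If $\varphi'(\xi(P_ix))<\theta\leqslant1$, then $P_ix+\tau u_J^\theta\in C_i$ for small $\tau>0$. The first inequality follows from (3), and extends by continuity to $\theta=\varphi'(\xi(P_ix))$. If $\xi(x)\leqslant\xi(P_ix)$, it holds for $\theta=0$ as well as for $\theta=1$, and hence on all of $[0,1]$. These two cases cover all admissible $\theta$. The second inequality follows from the first and (18).

By (18), (19) and Lemma 2.1 with $t=0$, every step preserves the condition $\Psi_\eta\geqslant0$. Put

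$$\Phi_\theta=\max\{\Psi_\theta,\ \tfrac12\Psi_\eta\}.$$

*Claim.* Let $t>0$ and $\varphi'(12t)\leqslant\theta\leqslant\eta/2$. If $\Psi_\eta(x)\geqslant0$ and $\Phi_\theta(x)\geqslant t$, then every step (1) gives $\Phi_\theta(x')\geqslant(1-2\theta)t$.

Suppose first that $\xi(P_ix)\geqslant3t$ for all $i$. By (18), all the numbers $\langle P_ix,u_K^\theta\rangle$ and $\langle P_ix,u_K^\eta\rangle$ are at least $2t$. If $\Lambda\geqslant1$, Lemma 2.1(b) gives $\Psi_\eta(x')\geqslant2t$. If $\Lambda\leqslant1$, Lemma 2.1(a) preserves whichever of the inequalities $\Psi_\theta\geqslant t$ and $\Psi_\eta\geqslant2t$ holds at $x$. In both cases $\Phi_\theta(x')\geqslant t$.

Suppose now that $\xi(P_jx)<3t$ for some $j$. Both $\theta$ and $1$ are admissible for $(x,j)$, so (19) gives

$$\Psi_\theta(x)<6t,\qquad\Psi_1(x)<6t. \tag{20}$$

We have $\Psi_\theta(x)=(1-\theta/\eta)\xi(x)+(\theta/\eta)\Psi_\eta(x)$, so the first inequality implies $\xi(x)<12t$. Thus $\theta$ is admissible for $(x,i)$ for every $i$.

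Moreover $\Psi_\theta(x)\geqslant t$. Otherwise $\Psi_\eta(x)\geqslant2t$, and (7) gives $\psi(y)>t/\eta=5t$. Then

$$\Psi_1(x)=\Psi_\eta(x)+(1-\eta)\psi(y)>6t,$$

contrary to (20). Now (18) and (19) give

$$\langle P_ix,u_K^\theta\rangle\geqslant\frac{1-\theta}{1+\theta}\,t\geqslant(1-2\theta)t\qquad\text{for all }i,K.$$

By Lemma 2.1, $\Psi_\theta(x')\geqslant(1-2\theta)t$. This proves the Claim.

Take $x_0=(1,0)$ and any $r$-block sequence from it. Then $\Psi_\eta(x_k)\geqslant0$ for all $k$, and $\Phi_{\theta_0}(x_0)=t_0$. Assume that $\Phi_{\theta_l}(x_{k_l})\geqslant t_l$. Repeated use of the Claim gives, for $k_l\leqslant k\leqslant k_{l+1}$,

$$\Phi_{\theta_l}(x_k)\geqslant(1-2\theta_l)^{k-k_l}\,t_l\geqslant t_l/2.$$

Since $\Phi_{\theta_l}(x)\leqslant2\|x\|$, we get $\|x_k\|\geqslant t_l/4\geqslant\varepsilon_k$ for these $k$.

The function $\Psi_{\theta_l}$ is a convex combination of $\Psi_{\theta_{l+1}}$ and $\Psi_\eta$. Hence one of these two is at least $t_l/2$ at $x_{k_{l+1}}$. Thus $\Phi_{\theta_{l+1}}(x_{k_{l+1}})\geqslant t_{l+1}$, and the induction continues. □

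**Proof of (iii).** Consider a sweep of the Algorithm from a point $x$ with $\delta=d(x,C^*)>0$, and let $v$ be the projection of $x$ onto $C^*$. Put $z_0=x$, and let $z_1,\dots,z_M$ be the successive outputs of the maps $V_Q$. By (14), the numbers $\|z_l-v\|$ do not increase. By (13) and the choice of $p$, the output of $V_Q$ therefore lies in $\bigcap_{i\in Q}E_i$, where

$$E_i=\{z:\ d(z,C_i)\leqslant\delta/(2\kappa)\}.$$

Let $W$ be the open ball with centre $x$ and radius $\delta/2$. By regularity, every point of $E_1\cap\dots\cap E_n$ is within $\delta/2$ of $C^*$, and so lies outside $W$. It follows that

$$W\cap\bigcap_{i\in Q}E_i=\emptyset\qquad\text{for some }Q\text{ with }|Q|=q.$$

For $q=n$ this is immediate. For $q=m<n$ it follows from Helly's theorem: the $E_i$ all contain $v$, so any subfamily of $W,E_1,\dots,E_n$ with empty intersection includes $W$.

Hence some $z_l$ lies outside $W$. By Cauchy–Schwarz and (14),

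$$\frac{\delta^2}4\leqslant M\sum_{l=1}^M\|z_l-z_{l-1}\|^2\leqslant3M(p+2)\big(\delta^2-\|z_M-v\|^2\big).$$

Each sweep thus multiplies $d(\cdot,C^*)^2$ by at most $1-1/(12M(p+2))$. As $e^{-17/12}<\frac14$, the distance is halved by $17M(p+2)$ sweeps. These consist of

$$N=17M^2(p+2)(2^{p+2}-1)=O(\kappa^\omega\log\kappa)$$

steps.

A single step (1) satisfies $\|x'-v\|\leqslant(1+\Lambda)\|x-v\|$, and the schedule is periodic. So all iterates within a sweep lie within a fixed multiple of $\delta$ from its starting point. Since $\delta$ decreases geometrically from sweep to sweep, the whole sequence is Cauchy, and its limit belongs to $C^*$. □

## 4. Examples

**4.1. Three sets in space.** For $q=3$ and $r=1$, the cones of (i) are the three faces of the thin pyramid generated by

$$\Big(1,\ \theta\cos\frac{2\pi l}3,\ \theta\sin\frac{2\pi l}3\Big),\qquad l=0,1,2,\qquad \theta=\frac2{\sqrt{\kappa^2-1}},\quad\kappa\geqslant3.$$

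From $x_0\in C_1$, every sequential method with non-negative relaxation parameters satisfies

$$\|x_k\|\geqslant(1-6\kappa^{-2})^{k+1}\|x_0\|.$$

This includes the algorithm of [9], with any parameters and any control. By (4) and (15), pure projections onto uniformly chosen sets give $\mathbb E\|x_k\|^2\leqslant(1-\kappa^{-2})^k\|x_0\|^2$. So no sequential method is asymptotically more than $12+o(1)$ times faster here, as $\kappa\to\infty$.

The influence of the starting point cannot be removed either. Points with $\Psi\leqslant0$ need one projection, while points with $\Psi>0$ are slow for every method, by (17). The slow points make up at least half of the unit sphere. Indeed, $\Psi$ vanishes only within finitely many planes, and $\Psi(x)<0$ implies $\Psi(-x)>0$ because any two faces share an edge.

The barrier persists when the intersection has interior points. Let $\widetilde C_i$ be the closed $\varepsilon$-neighbourhood of $C_i$. The intersection of these sets contains the ball of radius $\varepsilon$ about $0$ and lies in the ball of radius $\kappa\varepsilon$. They are again $\kappa$-regular: if $\delta=\max_id(x,C_i)>\varepsilon$, then $\varepsilon x/\delta$ is a common point within $\kappa(\delta-\varepsilon)$ of $x$. A step towards $\widetilde C_i$ is a non-negative multiple of a step towards $C_i$. From $x_0\in C_1$ with $\|x_0\|>\kappa\varepsilon$, every sequential method therefore needs at least

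$$\frac{\log\big(\|x_0\|/(\kappa\varepsilon)\big)}{-\log(1-6\kappa^{-2})}-1$$

steps to reach the intersection.

**4.2. The plane.** The first experiment in [9] has $m=2$ and $r=1$, which is exactly on the threshold. Here one well-aimed long step removes the effect of a corridor, however narrow.

**Proposition 4.1.** *For any finite family of closed convex sets in $\mathbb R^2$ with $C^*\ne\emptyset$, and any point $x$, there exist three sequential steps that multiply $d(x,C^*)^2$ by at most $0.7$. In particular, $T(2,n,1;\kappa)\leqslant12$.*

*Proof.* Let $\delta=d(x,C^*)>0$, and let $v$ be the projection of $x$ onto $C^*$. Apply Helly's theorem to the sets $C_i$ and the open disc of radius $\delta$ about $x$. It gives $i,j$ with $d(x,C_i\cap C_j)\geqslant\delta$. Put $b=P_jx$ and $a=P_ib$, and let $w$ be the first point of the segment $[a,v]$ that lies in $C_j$. Then $w\in C_i\cap C_j$, so

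$$\|x-b\|+\|b-a\|+\|a-w\|\geqslant\delta.$$

By (4), and because $w\in[a,v]$,

$$\|w-v\|^2\leqslant\delta^2-\|x-b\|^2-\|b-a\|^2-\|a-w\|^2\leqslant\tfrac23\delta^2.$$

It remains to approximate $w$ by points $P_j\big(b+\lambda(a-b)\big)$ with $\lambda\geqslant1$, each of which is reached from $x$ in three steps.

If $a\in C_j$, take $\lambda=1$. Otherwise choose orthonormal coordinates with $a=0$ and $b$ on the positive second axis. The available points are then $P_j(0,-t)$, $t\geqslant0$. By (3), $w_2\leqslant0$. Since $0\notin[b,w]$, we have $w_1\neq0$, and we may assume $w_1>0$.

Separating $[0,w)$ from $C_j$ gives an outer normal $g\ne0$ to $C_j$ at $w$ such that $\langle g,z\rangle\leqslant0$ on $C_j$. Taking $z=b$ gives $g_2\leqslant0$, and then $z=w$ gives $g_1\leqslant0$.

If $g_1<0$, the normal ray from $w$ passes through a point $(0,-t)$ with $t\geqslant0$. Then $P_j(0,-t)=w$.

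If $g_1=0$, then $w_2=0$ and $z_2\geqslant0$ on $C_j$. The point $z=P_j(0,-t)$ satisfies $\|z\|^2+2tz_2\leqslant\|w\|^2$. Its cluster points as $t\to\infty$ lie in $C_j$, on the first axis, with $|z_1|\leqslant w_1$. By convexity and the choice of $w$, the only such point is $w$.

The last assertion follows from $0.7^4<\frac14$. □

The steps in this proposition are chosen with knowledge of the sets. Part (ii) of the Theorem shows that, for three sets in $\mathbb R^3$, the same knowledge guarantees no rate at all.

**4.3. Incremental gradient methods.** Extensions of long-step schedules to stochastic gradients have been considered in [3]. Our cones show that, for a fixed number of summands, omitting just one from each step rules out any improvement in the worst-case order. This holds even when all summands have a common minimizer.

**Corollary 4.2.** *Let $n\geqslant2$ and $0<\mu\leqslant1/(4n^2)$. There are convex functions $f_1,\dots,f_n$ on $\mathbb R^{2n}$, with 1-Lipschitz gradients, common minimizer $0$ and $\mu$-strongly convex mean, and a point $x_0\ne0$, with the following property. Every sequence*

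$$x_{k+1}=x_k-\sum_{i\in I_k}h_{k,i}\nabla f_i(x_k),\qquad I_k\subsetneq\{1,\dots,n\},\quad h_{k,i}\geqslant0,$$

*satisfies $\|x_k\|\geqslant\big(1-2n(2n-1)\mu\big)^{k+1}\|x_0\|$.*

*Proof.* Take the cones of (i) with $q=2n$, $r=2n-2$ and $\kappa=\mu^{-1/2}$, so that $A=2n(2n-1)$. Let $x_0\in C_1\setminus\{0\}$, and put

$$f_i=\tfrac14\big(d(\cdot,C_{2i-1})^2+d(\cdot,C_{2i})^2\big).$$

The sequences in question are $r$-block sequences, which gives the estimate.

Since $C_j\subseteq L_j$, we have $d(x,C_j)^2=d(x,L_j)^2+d(P_{L_j}x,C_j)^2$, and the last term is convex in $x$. By (15), the mean of the $f_i$ is thus the sum of a convex function and a quadratic form that is at least $\mu\|x\|^2/2$. Hence it is $\mu$-strongly convex. □

With full gradients, by contrast, the silver schedule halves the error in $O(\mu^{-0.787})$ steps [2].

Our lower bounds require non-negative weights and projections taken at the current point. They are worst-case statements for general convex sets, and assert nothing about families consisting only of strips or half-spaces. Outside the plane, we have not determined the best exponent of $\kappa$ for $r\geqslant\min\{m,n\}-1$.
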